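\documentclass[aps,prx,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A sharp threshold for multiplicative rewards as a general framework in Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Additive rewards are limits of multiplicative ones.
We ask whether the multiplicative scheme covers every commutative and associative reward accumulation with the same economy.
If the Bellman recursion of an accumulation has $k$ components, a linear combination of multiplicative rewards needs at least $k$ terms to approximate it, and $k$ terms can suffice only if the recursion has real spectrum.
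We show that under this condition $k$ terms always suffice when $k\le 11$, and that this fails for every $k\ge12$.
The determinant of an additively accumulated traceless symmetric $3\times3$ matrix has $k=12$ and needs exactly $13$ terms.
In algebraic language, every real Gorenstein algebra with real residue fields and dimension $k\le11$ is a limit of algebras isomorphic to $\R^k$, and the bound is sharp.
Over the complex numbers, the first obstruction is known to occur only in dimension $14$.
\end{abstract}

\maketitle

\section{Introduction}

A Markov decision process with horizon $T$ consists of states $s_t$, actions $a_t$, a transition law and rewards $R^t(s_t,a_t)$~\cite{Puterman}.
Usually one maximizes the expected sum of the rewards.
The expected product is the classical risk-sensitive alternative~\cite{HM,Jacobson}.
Yao and Sun~\cite{YS} proposed to accumulate rewards by an arbitrary commutative and associative operation $\oplus$.
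They also observed that the multiplicative scheme covers the additive one, whatever the transition law, because
\begin{equation}
\label{YS}
\sum_{t}R^t=\lim_{\kappa\to0}\Big[\frac1\kappa\prod_t e^{\kappa R^t}-\frac1\kappa\prod_t 1\Big].
\end{equation}
These two ideas suggest a question: does the multiplicative scheme cover the other operations $\oplus$ in the same way?

We let the rewards lie in any set $M$ with a commutative and associative operation $\oplus$ and a neutral element.
A nonzero payoff $u:M\to\R$ converts the accumulated reward into the objective
\begin{equation}
\mathbb{E}\big[u(R^1\oplus\cdots\oplus R^T)\big].
\end{equation}
Ref.~\cite{YS} has $M=\R$ and $u(r)=r$.
Another basic example is a polynomial payoff of $n$ additive rewards, where $M=(\R^n,+)$.
A \emph{cover with $N$ terms} is a sequence of real weights $c_j^\nu$ and functions $\rho^\nu_j:M\to\R$ such that
\begin{equation}
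\label{cover}
u(r_1\oplus\cdots\oplus r_T)=\lim_{\nu\to\infty}\sum_{j=1}^Nc^\nu_j\prod_{t=1}^T\rho^\nu_j(r_t)
\end{equation}
for all $T$ and all $r_1,\dots,r_T\in M$.
Let $N(u)$ be the least possible number of terms.
It should be compared with the \emph{Bellman dimension}
\begin{equation}
k(u)=\dim\operatorname{span}\{u(r\oplus\cdot\,):r\in M\},
\end{equation}
which we assume finite.
This is the number of components of the linear recursion that evaluates a policy.
For addition $k=2$, the components being the value function and the constant $1$, so Eq.~(\ref{YS}) has exactly $k$ terms.

We always have $N\ge k$.
Equality means that the $k$ coupled Bellman equations are a limit of $k$ uncoupled multiplicative ones.
It requires the matrices of the recursion to have real eigenvalues, in which case we call the accumulation \emph{nonoscillating}.
This condition excludes $\cos\sum_tR^t$, and it holds for all polynomial payoffs.
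Our main result is that
\begin{equation}
\label{main}
N=k\ \text{ for all nonoscillating accumulations of dimension }k
\quad\Longleftrightarrow\quad k\le11 .
\end{equation}

Finite Bellman recursions for moments and exponential moments of one additive reward are studied in Refs.~\cite{Sobel,Rowland,Marthe}.
The work closest to Eq.~(\ref{main}) is algebraic.
Over $\C$, the multiplication tensor of a $k$-dimensional algebra has border rank $k$ exactly when the algebra is smoothable, that is, a limit of algebras isomorphic to $\C^k$~\cite{BL}; see also Refs.~\cite{BB,FOS}.
Casnati, Jelisiejew and Notari~\cite{CJN} proved that every complex Gorenstein algebra of dimension at most $13$ is smoothable, and this fails in dimension $14$~\cite{IE}.
Their theorem settles the analogue of our question for complex-valued $\rho_j$.
Rewards must be real, however, and a complex smoothing need not have real points.
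Smoothings by real points are known for algebras with two generators~\cite{BG,dBS}.
To our knowledge, both the real statement up to dimension $11$ and the real obstruction in dimension $12$ are new.

In Sec.~\ref{sec_alg} we attach an algebra to each accumulation.
In Sec.~\ref{sec_poly} we review the case of two additive rewards and develop constructions of real covers.
We derive the two directions of Eq.~(\ref{main}) in Secs.~\ref{sec_eleven} and~\ref{sec_twelve}.
Sec.~\ref{sec_policy} transfers them to optimal policies, and Sec.~\ref{sec_con} concludes.

\section{An algebraic approach to reward accumulations}
\label{sec_alg}

Let $L(r)$ be the operator $g\mapsto g(r\oplus\cdot\,)$ on the $k$-dimensional span of the translates of $u$.
The two axioms on $\oplus$ give $L(r\oplus r')=L(r)L(r')=L(r')L(r)$.
Hence these operators span a commutative algebra $\cA$ with unit.
For $a\in\cA$, let $\lambda(a)$ be the value of $au$ at the neutral element. Then
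\begin{equation}
\label{rep}
u(r_1\oplus\cdots\oplus r_T)=\lambda\big(L(r_1)\cdots L(r_T)\big).
\end{equation}
If $au=0$, then $a$ kills every translate of $u$, so $a=0$.
Thus $\dim\cA=k$.
Since $\lambda(aL(r))=(au)(r)$, the bilinear form $\lambda(ab)$ is nondegenerate.
An algebra with such a functional is called \emph{Gorenstein}.
Every finite-dimensional real Gorenstein algebra occurs here, as one sees by taking $M=(\cA,\cdot)$ and $u=\lambda$.

The value of a Markov policy $\pi$ is $\lambda(V_1)$, where the $\cA$-valued functions $V_t$ obey
\begin{equation}
V_t(s)=L\big(R^t(s,\pi_t(s))\big)\,\mathbb{E}\big[V_{t+1}(s_{t+1})\mid s_t=s\big],\qquad V_{T+1}=1 .
\end{equation}
This is the recursion mentioned in the Introduction.
The accumulation is nonoscillating if all $L(r)$ have real eigenvalues.
Equivalently, $\cA$ is a product of local algebras with residue field $\R$.

We now compare three properties.
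\begin{itemize}
\item[(a)] There is a cover with $k$ terms.
\item[(b)] The trilinear form $\lambda(abc)$ is a limit of forms $\sum_{j=1}^k\phi_j(a)\psi_j(b)\chi_j(c)$ with real linear functionals $\phi_j,\psi_j,\chi_j$.
\item[(c)] The product of $\cA$ is a limit of products $*_\nu$ on the same space, with the same unit, such that $(\cA,*_\nu)\cong\R^k$.
\end{itemize}
Their equivalence is a real version of the criterion of Ref.~\cite{BL}, and we include the proof.

Choose $r_1,\dots,r_k$ so that the $L(r_i)$ form a basis.
In this basis $\lambda(abc)$ is the array $u(r_i\oplus r_j\oplus r_l)$.
So Eq.~(\ref{cover}) with $T=3$ shows that (a) implies (b).

Next let $\Phi_\nu$ be sums of products that tend to $\lambda(abc)$.
The matrix of $\Phi_\nu(a,\cdot,\cdot)$ is $B^\intercal\operatorname{diag}(\phi_j(a))\,C$, where $B$ and $C$ have rows $\psi_j$ and $\chi_j$.
For $a=1$ it tends to an invertible matrix.
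Hence fewer than $k$ products never suffice, and $N\ge k$.
With exactly $k$ products, all three factors are eventually invertible at $a=1$, and
\begin{equation}
K_\nu(a)=\Phi_\nu(1,\cdot,\cdot)^{-1}\Phi_\nu(a,\cdot,\cdot)=C^{-1}\operatorname{diag}\big(\phi_j(a)/\phi_j(1)\big)\,C
\end{equation}
tends to multiplication by $a$.
The map $E_\nu(a)=K_\nu(a)1$ tends to the identity and is eventually invertible.
Therefore $K_\nu(\cA)$ is the whole algebra $C^{-1}\{\text{diagonal matrices}\}C\cong\R^k$, and evaluation at $1$ identifies it with $\cA$.
The transported product is $a*_\nu b=K_\nu(E_\nu^{-1}a)b$, which proves (c).

Finally, assume (c), and let $\chi_1,\dots,\chi_k$ be the coordinates of $(\cA,*_\nu)\cong\R^k$.
Write $\lambda=\sum_jc_j\chi_j$ and put $\rho_j(r)=\chi_j(L(r))$.
Replacing the product in Eq.~(\ref{rep}) by $*_\nu$ gives (a).

Property (c) forces real eigenvalues, because real spectrum is preserved by limits.
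It also holds for a product of algebras if and only if it holds for each factor.
One direction is clear.
For the other, let $e\in\cA$ be idempotent.
The spectral projection of the operator $e*_\nu(\cdot)$ for its eigenvalues near $1$ is multiplication by a $*_\nu$-idempotent $e_\nu\to e$, and its rank is eventually $\dim e\cA$.
Then $\lambda(e_\nu*_\nu a*_\nu b*_\nu c)$ is a sum of $\dim e\cA$ products, which gives (b) for $e\cA$.

To sum up, \emph{$N\ge k$ always holds, and $N=k$ is equivalent to each of (b) and (c). It can be tested on the local factors of $\cA$ separately.}

\section{Polynomial and multiplicative rewards}
\label{sec_poly}

The local factors correspond to polynomial payoffs.
We first set up this correspondence and review the known case of two variables.
We then derive the rules that handle more variables.

\subsection{Exponential sums}

Let $f\neq0$ be a polynomial on $M=(\R^n,+)$, with homogeneous parts $f_j$.
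The ring $\cP=\R[X_1,\dots,X_n]$ acts by $q\circ f=q(\partial)f$.
The translates of $f$ span the same space as its derivatives, so its algebra is $\cA_f=\cP/\{q:q\circ f=0\}$.
This algebra is local, with maximal ideal $\m$ generated by the $X_i$, and
\begin{equation}
\label{dual}
\lambda(q)=(q\circ f)(0),\qquad f(x)=\lambda\big(e^{x_1X_1+\cdots+x_nX_n}\big).
\end{equation}
Conversely, take a local Gorenstein algebra with residue field $\R$, a nondegenerate $\lambda$, and generators $X_i$ of $\m$.
Then the second formula defines a polynomial with that algebra.

Let $\beta(f)$ be the least $N$ such that $f$ is a limit, Taylor coefficient by Taylor coefficient, of sums
\begin{equation}
\label{expsum}
\sum_{j=1}^Nc_je^{v_j\cdot x},\qquad c_j\in\R,\quad v_j\in\R^n,\quad v_j\to0 .
\end{equation}
By a diagonal argument, \emph{a bound $\beta\le N$ passes to limits}.

The convergence is automatically locally uniform.
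Indeed, put $m_\alpha=\sum_jc_jv_j^\alpha$ and assume $|v_{ji}|\le1$.
The polynomial $\prod_j(X_i-v_{ji})$ gives a recurrence of order $N$ for $m_\alpha$ in the index $\alpha_i$, with coefficients of absolute sum at most $2^N$.
So $|m_\alpha|\le C\,2^{N|\alpha|}$, where $C$ bounds the finitely many convergent sequences $m_\alpha$ with all $\alpha_i<N$.
This dominates the Taylor series.
The positive rewards $\rho_j(r)=e^{v_j\cdot r}$ therefore form a cover, and
\begin{equation}
k(f)\le N(f)\le\beta(f).
\end{equation}

\subsection{One or two additive rewards}
\label{sec_two}

We recall why $\beta=k$ for $n\le2$~\cite{BG,dBS}, by adapting the classical argument for commuting matrices~\cite{MT}.
The claim is that two commuting real matrices $X,Y$ with real eigenvalues are a limit of pairs that are simultaneously diagonalizable over $\R$.

We use induction on the size.
If one matrix has two distinct eigenvalues, its generalized eigenspaces split the problem.
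Otherwise we subtract scalars to make both nilpotent.
If $Y$ has one Jordan block, then $X=p(Y)$ for a polynomial $p$, and we perturb $Y$ to have distinct real eigenvalues.
If $Y$ has several blocks, its centralizer modulo the radical is a product of real matrix algebras whose sizes add up to the number of blocks.
In suitable bases the image of $X$ there is strictly triangular.
Let $Z$ in the centralizer lift $\operatorname{diag}(1,0,\dots,0)$.
Then $X+\epsilon Z$ commutes with $Y$ and has spectrum $\{0,\epsilon\}$, so the problem splits again.

We apply the claim to multiplication by $X_1$ and $X_2$ on $\cA_f$.
Eq.~(\ref{dual}) then exhibits $f$ as a limit of sums~(\ref{expsum}) with $k$ terms.

\subsection{Four rules for counting terms}

Fix $p\in\cP$ and $\varphi_1,\dots,\varphi_m\in\cP$ without constant terms.
Send a power series $F$ to the series $F^\sharp(y)$ whose derivatives at zero are $(p\,\varphi^\alpha\circ F)(0)$.
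This map is continuous in the Taylor coefficients, and it sends $e^{v\cdot x}$ to $p(v)e^{\varphi(v)\cdot y}$.
Hence $f^\sharp(y)=\lambda(p\,e^{y\cdot\varphi})$ satisfies $\beta(f^\sharp)\le\beta(f)$.
Every functional on $\cA_f$ has the form $\lambda(p\,\cdot)$, so \emph{$\beta(f)$ depends only on the algebra $\cA_f$}.

For $\varphi_i=X_i+q_i$ with $q_i\in(X)^2$, where $(X)$ is the ideal of the variables, we get
\begin{equation}
\label{sub}
f^\sharp=\sum_\alpha\frac{x^\alpha}{\alpha!}\,(p\,q^\alpha)\circ f .
\end{equation}
Such substitutions are a standard tool for normal forms~\cite{ER,CJN}.
They give our first two rules.

\emph{Rule 1. Let $d=\deg f\ge3$. One may change $f_{d-1}$ by any form of degree $d-1$ in the ideal generated by the second derivatives of $f_d$. This preserves $f_d$ and $\beta$, at the price of altering the terms of degree at most $d-2$.}

Take $p=1$ and quadratic forms $q_i$ in Eq.~(\ref{sub}).
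The part of degree $d-1$ changes by $\sum_ix_i\,(q_i\circ f_d)$.
The algebra is unchanged, because the $X_i+q_i$ generate $\m$.

\emph{Rule 2. If $(X)^2\circ f$ contains every affine function, then $\beta(f+h)\le\beta(f)$ whenever $\deg h\le2$.}

Write $h=h_0+\sum_ix_ih_i$ with affine $h_i$, and choose $q_0,\dots,q_n\in(X)^2$ with $q_i\circ f=h_i$.
All products $q_iq_j$ kill $f$, so $p=1+q_0$ gives $f^\sharp=f+h$.

In the next two rules, $\ell$ is a real linear form.

\emph{Rule 3. If $\beta\le N$ on a linear space of polynomials that contains $1,\ell,\dots,\ell^{d-1}$, then $\beta\le N+1$ on the space obtained by adjoining $\ell^d$.}

This follows from $\ell^d=\lim_{\epsilon\to0}d!\,\epsilon^{-d}\big[e^{\epsilon\ell}-\sum_{j<d}(\epsilon\ell)^j/j!\big]$.

\emph{Rule 4. If $g$ is not constant, then $\beta(g+b\,\ell^d)\le\beta(g)+d-1$ for every real $b$ and every $d\ge2$.}

In sums~(\ref{expsum}) tending to $g$ we have $\sum_j|c_j|\to\infty$, since otherwise $g$ would be constant.
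Meanwhile $\sum_jc_j\to g(0)$.
So the largest weight tends to $+\infty$ and the smallest to $-\infty$.
For one of these two weights, say $c$, we can solve $-c(-\epsilon)^d=b$ with $\epsilon\to0$.
Multiply its term by $1-(1-e^{\epsilon\ell})^d$, which is a sum of $d$ exponentials.
This adds $d-1$ terms and changes the limit by $b\,\ell^d$.

\subsection{Closed chains of lines and circles}

Over $\R$, decompositions into powers contain conjugate pairs of complex linear forms, to which Rules 3 and 4 do not apply.
We handle such a pair by placing real exponents on a circle.
For $d\ge3$, consider two kinds of \emph{pieces}.
\begin{itemize}
\item A \emph{line piece} is $b\,\ell^d$ with $b$ and $\ell$ real. Its cost is $d-1$. Its \emph{steps} are the nonzero real multiples of $\ell$.
\item A \emph{circle piece} is $\re(\gamma z^d)$, where $\gamma\in\C$ and $z$ is a complex linear form with $\re z$ and $\im z$ independent. Its cost is $2d-2$. Its steps are the nonzero real combinations of $\re z$ and $\im z$.
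\end{itemize}
We claim that a piece of cost $c$ with step $\eta$ is, as $\delta\to0$, a limit of functions
\begin{equation}
\label{pinned}
h+h'e^{\delta\eta}+(c-2\text{ real exponential terms}),
\end{equation}
where $h,h'$ are real affine functions and all exponents are $O(\delta)$.
We may assume that the piece is nonzero.

For a line piece, take the divided difference of $\theta\mapsto e^{\theta\delta\eta}$ at the nodes $0,0,1,1$ and $d-3$ further distinct real nodes.
It has the form~(\ref{pinned}) and equals $\delta^d\eta^d/d!+O(\delta^{d+1})$.

For a circle piece, rescale $z$ by a complex number so that $\eta=2\re z$.
Choose nodes $\omega_1,\dots,\omega_{2d}$ on the unit circle: $1,1,-1,-1$ and $2d-4$ further distinct points.
Since $2d-4\ge2$, we can arrange $\prod_j\omega_j=-\gamma/\bar\gamma$.
The divided difference $\Lambda$ at these nodes kills $1,\omega,\dots,\omega^{2d-2}$.
It sends $\omega^{2d-1}$ to $1$ and $\omega^{-1}$ to $-1/\prod_j\omega_j$.
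Therefore
\begin{equation}
\gamma\,e^{\delta\re z}\,\Lambda\Big[\omega^{d-1}e^{\delta(\omega z+\omega^{-1}\bar z)/2}\Big]
=\frac{(\delta/2)^d}{d!}\big(\gamma z^d+\bar\gamma\bar z^d\big)+O(\delta^{d+1}).
\end{equation}
The exponents on the left are the real forms $\delta\re[(1+\omega_j)z]$.
The double nodes $-1$ and $1$ give the exponents $0$ and $\delta\eta$, with affine coefficients.
Taking the real part and rescaling proves the claim.

Now suppose that $m$ pieces have steps with $\eta_1+\cdots+\eta_m=0$.
Multiply the function~(\ref{pinned}) of the $i$th piece by $e^{\delta(\eta_1+\cdots+\eta_{i-1})}$, which tends to $1$, and add the results.
The end of each piece has the same exponent as the beginning of the next, cyclically.
So only $m$ terms with affine coefficients remain.
Each is a limit of two-term exponential sums, because $\ell=\lim_{\epsilon\to0}(e^{\epsilon\ell}-1)/\epsilon$.
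If the costs are $c_i$, the total count is $2m+\sum_i(c_i-2)$, and we obtain the last rule.

\emph{Rule 5. If $f$ is a sum of pieces that have steps adding up to zero, then $\beta(f)$ is at most the sum of their costs.}

\subsection{Cubic payoffs: $n=3,4$}

A general real cubic form in $n=3$ or $4$ variables is a combination of the cubes of $n+1$ complex linear forms.
Any $n$ of these forms are independent, and conjugation permutes them up to scale.

For $n=4$ this follows from Sylvester's pentahedral theorem: a general complex cubic is a sum of five cubes in a unique way, with any four of the linear forms independent~\cite{Dolgachev}.
For $n=3$, the quadrics that kill a general cubic form a net without base points, as they do for $x_1x_2x_3$.
Two general real members of the net meet in four distinct points, no three collinear, and generate the ideal of these points.
The apolarity lemma~\cite{Dolgachev} says that a form killed by the ideal of a finite set of points is a combination of the corresponding powers.

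Taking real parts writes the cubic as a sum of line and circle pieces of total cost $2(n+1)$.
The $n+1$ real forms $\ell$, $\re z$, $\im z$ that appear satisfy a nontrivial linear relation.
Every piece contributes to it, since any $n$ of the complex forms are independent.
So Rule 5 applies.
Rule 2 then allows arbitrary lower terms.
General real cubics are dense, and passing to limits gives
\begin{equation}
\label{cubic}
\beta(f)\le2n+2\qquad\text{for all $f$ of degree at most $3$ in $n=3$ or $4$ variables.}
\end{equation}

\section{The multiplicative scheme for $k\le11$}
\label{sec_eleven}

We now prove $\beta(f)\le k$ for $k=k(f)\le11$, by induction on $k$.
Since $\beta$ depends only on the algebra, we may choose the $X_i$ to be any minimal generators of $\m$.
By Sec.~\ref{sec_two} we may assume that there are $n\ge3$ of them.
We write $(0:\m^d)$ for the annihilator of $\m^d$, which is its orthogonal complement under $\lambda(ab)$.
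In particular $(0:\m)$ is a line, so $\m^2\ne0$.
The reductions in the first two subsections follow Iarrobino~\cite{Iarrobino}.

\subsection{Variables that appear only quadratically}

Suppose that $(0:\m^2)\not\subset\m^2$.
Then $\lambda(ab)$ does not vanish on $(0:\m^2)$, so this space contains $Y$ with $\lambda(Y^2)\ne0$.
We have $Y\in\m\setminus\m^2$ and $Y\m=(0:\m)=\R Y^2$.
Subtracting a multiple of $Y^2$ from $Y$, we arrange $\lambda(Y)=0$.
Complete $Y$ to minimal generators $X_1,\dots,X_{n-1},Y$, and subtract multiples of $Y$ so that $X_iY=0$.
Then Eq.~(\ref{dual}) reads
\begin{equation}
f=g(x_1,\dots,x_{n-1})+\tfrac12\lambda(Y^2)\,y^2 .
\end{equation}
Here $g$ is not constant, since $X_1\ne0$.
Its algebra is a quotient of the proper subalgebra generated by $X_1,\dots,X_{n-1}$, so $k(g)\le k-1$.
The induction hypothesis and Rule 4 give $\beta(f)\le k$.
From now on we assume $(0:\m^2)\subset\m^2$.

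\subsection{The possible degrees}

Choose a basis of $\m/\m^2$ adapted to the images of the increasing spaces $(0:\m^d)\cap\m$.
Lift it to generators $X_i\in(0:\m^{d_i})$ with each $d_i$ minimal, ordered so that
\begin{equation}
\deg f=d_1\ge d_2\ge\cdots\ge d_n\ge3 .
\end{equation}
By Eq.~(\ref{dual}), the variable $x_i$ occurs only in terms of degree at most $d_i$.

Among the polynomials $q\circ f$ with $q\in(X)^{\max(d-i,0)}$, take those of degree at most $i$.
Let $h_d(i)$ be the dimension of the space of their parts of degree $i$.
Thus $h_{d_1+1}=0$, and $h_{d_1}$ is the Hilbert function of the algebra of the top form $f_{d_1}$, which is positive for $0\le i\le d_1$.
We use two published facts, valid over $\R$.
\begin{itemize}
\item \emph{Symmetric decomposition}~\cite{Iarrobino,CJN}. Each $h_d$ is the Hilbert function of a graded quotient of $\bigoplus_i\m^i/\m^{i+1}$, so $\sum_ih_d(i)\le k$. The difference $\Delta_d=h_d-h_{d+1}$ is nonnegative, $\Delta_d(i)=\Delta_d(d-i)$, and $\Delta_d(1)=\#\{j:d_j=d\}$. (These references index $\Delta$ by $d_1-d$.)
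\item \emph{Macaulay's bound}~\cite{BH}. For such a Hilbert function and $i\ge1$, the inequality $h(i)\le i$ implies $h(i+1)\le h(i)$.
\end{itemize}

Suppose first that $d_2=3$.
If $d_1=3$, then $h_3=(1,n,n,1)$.
If $d_1>3$, then $\Delta_3(1)=\Delta_3(2)=n-1$.
In both cases $k\ge d_1+2n-1$, so $n\le4$.
The terms of $f$ above degree three are powers of $x_1$.
Eq.~(\ref{cubic}) and $d_1-3$ applications of Rule 3 give $\beta(f)\le d_1+2n-1\le k$.

Now let $d_2\ge4$.
Symmetry gives $h_{d_2}(d_2-1)\ge2$, whether or not $d_2=d_1$.
By Macaulay's bound,
\begin{equation}
\label{htwo}
h_{d_2}(i)\ge2\quad(1\le i<d_2),\qquad\text{so}\qquad\sum_ih_{d_2}(i)\ge d_1+d_2 .
\end{equation}
If $d_3=3$, adding $\Delta_3$ yields $k\ge d_1+d_2+2(n-2)$.
Hence $n=3$ and $d_1+d_2\le9$.

If $d_3\ge4$, let $j\le2$ be the number of indices with $d_i>d_3$.
Then $h_{d_3+1}(d_3-1)\ge j$ by the bounds above, and $\Delta_{d_3}(d_3-1)\ge3-j$.
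So $h_{d_3}(d_3-1)\ge3$, and Macaulay's bound gives $h_{d_3}(2),h_{d_3}(3)\ge3$.
Also $h_{d_3}(1)\ge3$.
Hence $k\ge d_1+7$, which forces $d_1=4$, $h_4=(1,3,3,3,1)$ and $n=3$.

Three cases remain, all with $n=3$:
\begin{equation}
(d_1,d_2,d_3)=(4,4,4),\quad(4,4,3),\quad(5,4,3).
\end{equation}

\subsection{Quartic and quintic payoffs}

We need a normal form for a real quartic form $g$ in $m=2$ or $3$ variables whose graded algebra $\cB$ has Hilbert function $(1,m,m,m,1)$.
A form in at most four variables with linearly independent first derivatives has a nonzero Hessian determinant~\cite{GN}.
So there is $\xi\in\cB_1$ such that $\lambda(\xi^2ab)$ is nondegenerate on $\cB_1$.
Then $\xi:\cB_1\to\cB_2$ and $\xi^2:\cB_1\to\cB_3$ are bijective.
Define a product on $\cB_1\cong\R^m$ by $\xi\,(a\star b)=ab$.
It has unit $\xi$, and it is associative because $\xi^2((a\star b)\star c)=abc$.
Moreover,
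\begin{equation}
g(a)=\tau(a\star a\star a\star a),\qquad\tau(a)=\lambda(\xi^3a)/24 ,
\end{equation}
and $\tau(a\star b)$ is nondegenerate.
A real Gorenstein algebra of dimension at most three has the form $\R[t]/(p)$.
Perturb $p$ to have simple roots, keeping $\tau$ fixed in the monomial basis.
This shows that $g$ is a limit of quartics of two kinds.
One kind is a combination of $m$ real fourth powers.
The other, in suitable coordinates, is $\re z^4$ for $m=2$ and $\re z^4+by^4$ with $b\ne0$ for $m=3$.

For a top form of the first kind, Eq.~(\ref{cubic}) and Rule 3 give $\beta\le8+m$, whatever the lower terms in three variables.
In the second kind we write $z=x+iw$.

\emph{The case $(4,4,4)$.}
Here $k=11$, and it remains to treat $f_4=\re z^4+by^4$.
Its second derivatives span $\re z^2$, $\im z^2$ and $y^2$.
Modulo these, the cubic forms are the multiples of $yz\bar z$, and $(x+y)^3\equiv\frac32yz\bar z$.
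By Rules 1 and 2 it suffices to consider
\begin{equation}
\re z^4+by^4+c\,(x+y)^3 .
\end{equation}
Rule 2 applies because the third and fourth derivatives span all affine functions.
The steps $x$, $y$, $-(x+y)$ add up to zero, so Rule 5 gives $\beta\le6+3+2=11$.

\emph{The case $(4,4,3)$.}
Here $f_4$ depends only on $x,w$, we have $h_4=(1,2,h,2,1)$ with $h\in\{2,3\}$, and $k\ge8+h$.
By passing to limits we may assume that $y^3$ occurs in $f_3$.
Rescaling $y$ and adding a linear form in $x,w$ to it, we get
\begin{equation}
f_3=y^3+y\,Q(x,w)+C(x,w).
\end{equation}
Rule 2 applies to the models below, since their second derivative in $y$ is $6y$, and their third and fourth derivatives supply $x,w,1$.

If $h=3$, Rule 1 removes $yQ+C$.
Sec.~\ref{sec_two} and Rule 4 then give $\beta(f_4+y^3)\le9+2=11$.

If $h=2$, it remains to treat $f_4=\re z^4$.
Rule 1 reduces $f_3$ to $y^3+cx^2y$, and by passing to limits we may take $c=\pm3\mu^2\ne0$.
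The two models are
\begin{equation}
\re z^4+\tfrac12(y-\mu x)^3+\tfrac12(y+\mu x)^3,\qquad\re z^4+\re(y+i\mu x)^3 .
\end{equation}
We use the steps $2\mu x$, $y-\mu x$, $-(y+\mu x)$ for the first, and $x$, $-x$ for the second.
Rule 5 gives $\beta\le10$ for both.

\emph{The case $(5,4,3)$.}
Here $k=11$, and equality in Eq.~(\ref{htwo}) forces $h_4(2)=2$.
After rescaling, $f_5=x^5$ and $f_4=\sum_i\binom4ia_ix^{4-i}w^i$.
The polynomials $\partial_x^3f$, $\partial_x\partial_wf$, $\partial_w^2f$ have degree at most two, with quadratic parts proportional to
\begin{equation}
x^2,\qquad a_1x^2+2a_2xw+a_3w^2,\qquad a_2x^2+2a_3xw+a_4w^2 .
\end{equation}
These must be dependent, so $a_2a_4=a_3^2$.
The real solutions with $a_4\ne0$ are dense among all real solutions.
For them, $f_4=a_4\ell^4+bx^3w+b'x^4$ with $\ell=w+a_3x/a_4$.
Rule 1 removes $x^3w$.
Starting from Eq.~(\ref{cubic}), we adjoin $\ell^4$, $x^4$ and $x^5$ by Rule 3, and obtain $\beta\le8+3=11$.

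This completes the induction.
Applying it to each local factor and using Sec.~\ref{sec_alg}, we reach the first main result.
\emph{Every nonoscillating accumulation of Bellman dimension $k\le11$ has $N=k$. For a polynomial payoff of additive rewards, the multiplicative rewards can be taken to be $e^{v_j\cdot R^t}$ with real $v_j\to0$.}

\section{The first exception: $k=12$}
\label{sec_twelve}

Let the rewards be traceless symmetric real $3\times3$ matrices, accumulated by addition, and let the payoff $f$ be the determinant.
Write $y_1,y_2,y_3$ for the diagonal entries and $x_i$ for the off-diagonal entry outside row and column $i$. Then
\begin{equation}
\label{det}
f=y_1y_2y_3-\sum_iy_ix_i^2+2x_1x_2x_3,\qquad y_1+y_2+y_3=0 .
\end{equation}
This is a cubic form in five variables.
We will find that the quadrics killing it satisfy one quadratic relation, and that the signature of this relation rules out a cover with twelve terms.
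Over $\C$, such a relation is known for general cubics in five variables through their connection with the spinor variety~\cite{Mukai,RS}.
That connection suggested the argument, but we verify directly everything we use.

\subsection{Ten quadrics and one relation}

Write $\cA_f=\cP/I$, with subscripts denoting degrees.
The group $SO(3)$ acts by conjugation, and its invariant polynomials are generated by the squared norm and $f$.
The complexified representation is that of binary quartics.
So in suitable complex coordinates $t_0,\dots,t_4$, the form $f$ is proportional to the cubic invariant
\begin{equation}
t_0t_2t_4+2t_1t_2t_3-t_0t_3^2-t_1^2t_4-t_2^3 .
\end{equation}
Its second derivatives span all linear forms.
Hence $\cA_f$ has Hilbert function $(1,5,5,1)$ and $k=12$.
In this subsection, $a,b,c,d,e$ denote the derivatives in $t_0,\dots,t_4$.
A basis of the complexification of $I_2$ is
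\begin{equation}
\begin{gathered}
q_0=a^2,\quad q_1=ab,\quad q_2=b^2+2ac,\quad q_3=bc+ad,\quad q_4=bd-2ae,\\
q_4'=c^2+6ae,\quad q_5=cd+be,\quad q_6=d^2+2ce,\quad q_7=de,\quad q_8=e^2 .
\end{gathered}
\end{equation}
Give $a,\dots,e$ the weights $0,\dots,4$.
In degree $j$, the \emph{middle} weight $2j$ is the zero weight of $SO(3)$.
Each irreducible representation of $SO(3)$ has a one-dimensional zero-weight space.
So a representation vanishes if its middle part vanishes, and it is irreducible if that part is a line.
This reduces the three computations below to a few monomials.

First, the middle monomials of degree three are $ace$, $b^2e$, $ad^2$, $bcd$, $c^3$.
Modulo $eq_2$, $aq_6$, $cq_4$, $cq_4'$, all are multiples of $ace$.
The degree-three part of $\cP/(I_2)$ maps onto the line $(\cA_f)_3$, so it is irreducible and equals that line.
The middle part in degree four is then spanned by $ac^2e=aeq_4'-6e^2q_0$, which is zero in the quotient.
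Therefore
\begin{equation}
\label{Q1}
I=(I_2).
\end{equation}

Second, there are twelve middle monomials of degree five.
Read the following list row by row.
Each monomial is paired with a product that contains it and otherwise contains only earlier monomials:
\begin{equation}
\begin{array}{llll}
a^2ce^2:\ cq_0q_8,\quad & ab^2e^2:\ bq_1q_8,\quad & a^2d^2e:\ dq_0q_7,\quad & abcde:\ cq_1q_7,\\
b^3de:\ bq_2q_7, & abd^3:\ dq_1q_6, & b^2cd^2:\ cq_4^2, & b^2c^2e:\ eq_3^2,\\
ac^2d^2:\ aq_5^2, & ac^3e:\ cq_2q_6, & bc^3d:\ cq_3q_5, & c^5:\ c\,(q_4')^2 .
\end{array}
\end{equation}
Therefore
\begin{equation}
\label{Q2}
\cP_1\cdot I_2\cdot I_2=\cP_5 .
\end{equation}

Third, consider the kernel of the multiplication map $\operatorname{Sym}^2I_2\to\cP_4$.
The middle part of $\operatorname{Sym}^2I_2$ has dimension seven.
The six products $q_0q_8$, $q_1q_7$, $q_4^2$, $q_4q_4'$, $q_3q_5$, $(q_4')^2$ are independent, since they introduce in turn the monomials $a^2e^2$, $abde$, $b^2d^2$, $bc^2d$, $b^2ce$, $c^4$.
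So the kernel is zero or irreducible.

We return to real coordinates to identify it.
The Laplacian $Q_0$ lies in $I_2$, because there is no nonzero invariant linear form.
Let $Q_1,\dots,Q_9$ be an orthonormal basis of its orthogonal complement in $I_2$, for an invariant inner product.
Then $\sum_{i\ge1}Q_i^2$ is a nonzero, nonnegative invariant quartic, hence a positive multiple of $Q_0^2$.
After rescaling $Q_0$,
\begin{equation}
\label{Q3}
Q_1^2+\cdots+Q_9^2-Q_0^2=0 .
\end{equation}
This relation is invariant, so it spans the kernel.
Thus \emph{Eq.~(\ref{Q3}), of signature $(9,1)$, is up to scale the only quadratic relation among the $Q_i$.}

\subsection{Twelve terms are not enough}

Suppose that products $*_\nu$ with the same unit tend to the product of $\cA=\cA_f$, and that each $(\cA,*_\nu)$ is a product of copies of $\R$ and $\C$.
We show that for large $\nu$ there is no factor $\R$ at all.

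Recall that $\lambda$ vanishes on $\cA_0\oplus\cA_1\oplus\cA_2$.
We first find $X_i^\nu=X_i+Y_i^\nu$, with $Y_i^\nu\in\cA_2$ tending to zero, such that
\begin{equation}
\label{iso}
\lambda(X_i^\nu*_\nu X_j^\nu)=0\qquad(1\le i,j\le5).
\end{equation}
For the limiting product, the left side is $\lambda(X_iY_j)+\lambda(X_jY_i)$.
This is a linear map of the $Y_i$ onto the symmetric matrices, because $\lambda$ pairs $\cA_1$ and $\cA_2$ perfectly.
The implicit function theorem therefore solves Eq.~(\ref{iso}).

For large $\nu$, the homomorphism $\cP\to(\cA,*_\nu)$ with $X_i\mapsto X_i^\nu$ is onto.
By Eq.~(\ref{iso}), it maps the $21$-dimensional space $\cP_{\le2}$ into the $11$-dimensional space $\ker\lambda$.
This restriction is onto, since it is so in the limit.
Its kernel therefore has a basis $Q_0^\nu,\dots,Q_9^\nu$ with $Q_i^\nu\to Q_i$.
Let $J$ be the ideal generated by this basis.

The quadratic parts of the $Q_i^\nu$ also tend to the $Q_i$, and matrix ranks cannot drop under small perturbations.
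By Eq.~(\ref{Q1}) in degrees up to four, these quadratic parts generate an ideal of codimension at most $12$.
They also satisfy Eq.~(\ref{Q2}).
Reducing top-degree terms repeatedly, we obtain
\begin{equation}
\dim\cP/J\le12,\qquad\cP=\cP_{\le4}+J^2 .
\end{equation}
The first statement shows that $\cP/J\cong(\cA,*_\nu)$.
So $J$ is the ideal of twelve distinct points of $\C^5$, and its real points correspond to the factors $\R$.
Each point contributes one value and five first derivatives to $\cP/J^2$, whence $\dim\cP/J^2=72$.
The second statement now gives
\begin{equation}
\dim\big(J^2\cap\cP_{\le4}\big)=126-72=54 .
\end{equation}
This space contains the $55$ products $Q_i^\nu Q_j^\nu$ with $i\le j$.
Hence there is a real quadratic form $G_\nu$ on $\R^{10}$, of norm one, with
\begin{equation}
\label{lift}
G_\nu(Q_0^\nu,\dots,Q_9^\nu)=0\quad\text{identically.}
\end{equation}
Every limit point of the $G_\nu$ is a nonzero multiple of the form in Eq.~(\ref{Q3}).
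So for large $\nu$, the form $G_\nu$ is definite on a subspace of dimension nine.

Suppose that $J$ has a real point $p$.
Since $p$ is a simple point and the $Q_i^\nu$ generate $J$, the differential $DQ^\nu(p):\R^5\to\R^{10}$ is injective.
Evaluate Eq.~(\ref{lift}) at $p+\epsilon v$.
The coefficient of $\epsilon^2$ gives $G_\nu(DQ^\nu(p)v)=0$ for every $v\in\R^5$.
Thus $G_\nu$ vanishes on a five-dimensional subspace, which must meet the nine-dimensional definite one nontrivially.
This is a contradiction.

Consequently $(\cA,*_\nu)\cong\C^6$ for large $\nu$.
Property (c) fails, and $N(f)\ge13$.
The obstruction is purely real, because the complexification of $\cA_f$ is smoothable~\cite{Jel}.

\subsection{Thirteen terms are enough}

Let $\sigma\in(0,1)$ solve $3\sigma(1+\sigma)=1$, and put $\mu^2=3(1-\sigma^2)=1/\sigma-1$.
Consider the sum of $6+3+4$ exponentials
\begin{equation}
\Psi=\frac16\sum_{i,\pm}e^{y_i\pm\mu x_i}-\frac{\sigma^2}3\sum_ie^{y_i/\sigma}
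-\frac{1-\sigma^2}4\sum_{\substack{\epsilon_i=\pm1\\ \epsilon_1\epsilon_2\epsilon_3=1}}e^{\epsilon_1x_1+\epsilon_2x_2+\epsilon_3x_3}.
\end{equation}
Its terms of degree zero, one and two cancel.
Since $\sum_iy_i^3=3y_1y_2y_3$, six times its cubic term is
\begin{equation}
(1-1/\sigma)\,y_1y_2y_3+\mu^2\sum_iy_ix_i^2-6(1-\sigma^2)\,x_1x_2x_3=-\mu^2f .
\end{equation}
Hence $f=-6\mu^{-2}\lim_{\kappa\to0}\kappa^{-3}\Psi(\kappa x,\kappa y)$, and $\beta(f)\le13$.

The failure at twelve terms is stable.
Cubic forms near $f$ still have $k=12$.
If a sequence of them with $N=12$ tended to $f$, their arrays at the points $r_i+r_j+r_l$ would give property (b) for $f$.
The failure also persists in every higher dimension, since $\cA_f\times\R^{k-12}$ has a factor that violates (c).

We thus have the second main result, which completes Eq.~(\ref{main}).
\emph{The payoff~(\ref{det}) has $k=12$ and $N=13$. All cubic forms sufficiently close to it have $N>k=12$. For every $k\ge12$ there is a nonoscillating accumulation with $N>k$.}

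\section{Optimal policies}
\label{sec_policy}

Ref.~\cite{YS} compares reward schemes through their optimal policies.
Constants do not affect policies, so one multiplicative reward is enough for addition.
We now show that the threshold is the same in this formulation.
Let $f$ be a nonconstant polynomial payoff, and allow policies to depend on the history.

Multiplying the sums~(\ref{expsum}) by $e^{-v_1\cdot x}\to1$ makes one term constant.
Dropping it leaves an objective with $\beta(f)-1$ multiplicative terms.
For a fixed horizon and bounded rewards, this objective differs from $f(\sum_tR^t)$ by a constant and a uniformly small error.
Its optimal policies are therefore asymptotically optimal for $f$, uniformly over all transition laws.

For the converse we allow arbitrary objectives
\begin{equation}
\Phi_\nu=\sum_{j=1}^m\prod_t\rho^\nu_{j,t}(s_t,a_t),
\end{equation}
with real factors that do not depend on the transition law.
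Suppose that, for each transition law of the following model, all optimal policies of $\Phi_\nu$ are asymptotically optimal for $f$.

At the first time there is one state, with two actions and zero reward.
At each of the next three times there is one action, and the states are $1,\dots,k,+,-$.
Their rewards are the $r_1,\dots,r_k$ of Sec.~\ref{sec_alg} and two vectors $r_\pm$ with $f(3r_+)>f(3r_-)$.
We use transition laws indexed by a triple $(i,j,l)$ and a number $p\in(0,1)$.
The first action leads to the path $(i,j,l)$ with a fixed probability $\theta>0$, and otherwise to $(+,+,+)$ or $(-,-,-)$ with equal probabilities.
The second leads to $(+,+,+)$ with probability $p$, and otherwise to $(-,-,-)$.
For small $\theta$, the two actions have equal values under $f$ at a point
\begin{equation}
p_{ijl}=p_0+p_1f(r_i+r_j+r_l)\in(0,1),\qquad p_1>0 .
\end{equation}

Under $\Phi_\nu$, the value of the second action minus that of the first has the form $\alpha_\nu p-\gamma_\nu-\Theta_\nu(i,j,l)$, where the array $\Theta_\nu$ is a sum of $m$ products.
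By assumption, this difference is eventually positive for each $p>p_{ijl}$ and eventually negative for each $p<p_{ijl}$.
So $\alpha_\nu>0$ eventually, and
\begin{equation}
\big[\gamma_\nu+\Theta_\nu(i,j,l)\big]/\alpha_\nu\to p_{ijl}.
\end{equation}
The array $f(r_i+r_j+r_l)$ is thus a limit of sums of $m+1$ products.
By Sec.~\ref{sec_alg}, $m\ge k-1$, and equality implies $N=k$.

Hence, \emph{for a nonconstant polynomial payoff with $k\le11$, exactly $k-1$ multiplicative terms are needed to approximate optimal policies independently of the transition law. The determinant, which has $k=12$, needs exactly $12$.}

\section{Conclusion}
\label{sec_con}

We have determined how far the covering of additive rewards by multiplicative ones extends, with no extra terms, to general commutative and associative accumulations.
Up to Bellman dimension eleven, oscillation is the only obstacle.
In dimension twelve a second obstacle appears, a quadratic relation of Lorentzian signature, which has no counterpart for complex-valued rewards.
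The covers decouple the evaluation of a policy, while maximizing a sum of several multiplicative terms may still require memory of past rewards.
We have not classified all exceptions in dimension twelve, and it would be interesting to know whether the signature accounts for all of them.

\end{document}
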